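# A square-root law for the query complexity of sparse recovery under restricted strong convexity and smoothness

Claude

*Autonomous unpublished manuscript*

This note concerns the problem
$$\min L(x)\quad\text{subject to}\quad \|x\|_0\le k,\qquad x\in\mathbb R^p, \tag{1}$$
for a differentiable, not necessarily convex loss $L$. Nguyen, Chin and Tran [1] showed that a generalized CoSaMP algorithm [2] approaches any $k$-sparse $x^\star$ geometrically, down to an error of order $\sqrt k\,\|\nabla L(x^\star)\|_\infty$. They require the restricted condition number $\kappa$ to be close to one. We ask what such a guarantee costs for general $\kappa$, for any algorithm that queries the loss.

Suppose the curvature bounds hold from $k$-sparse points to $s$-sparse points. The proof in [1] uses only such pairs, with $s=3k$. We show that the exponent of $p$ in the number of queries is the positive part of
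$$\theta:=k-2\sqrt{k(s-k)/\kappa}, \tag{2}$$
up to rounding and an additive error of $10k/\kappa$. The lower bound is unconditional, and the upper bound comes from a new algorithm. For fixed $s/k>1$, the assumptions therefore save a fraction of order $\kappa^{-1/2}$ of the exponent of exhaustive search. We also prove a weaker lower bound when the curvature bounds hold at every point of $\mathbb R^p$.

We first describe the algorithm. Its inputs are integers $k<s\le p$, curvature constants $\rho^-,\rho^+$ with $\kappa=\rho^+/\rho^-\ge2$, a $k$-sparse point $x^0$ and a radius $R_0$. Put $j=\max\{0,\lceil\theta\rceil\}$ and $\eta=1/(150\kappa^2)$.

In iteration $t$, let $R=2^{1-t}R_0$. A *guess* is a pair $(I,x)$ such that $|I|\le k$, $\operatorname{supp}(x)\subseteq I$, the entries of $x$ are integer multiples of $\eta R/\sqrt k$, and $\|x-x^{t-1}\|_2\le2R$. An *extension* of $(I,x)$ is a guess whose index set contains $I$ and whose vector agrees with $x$ on $I$.

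Let $\Gamma(I,x)$ be the $s-k$ indices outside $I$ where $\nabla L(x)$ is largest in magnitude, and let $c(I,x)$ be the smallest of these magnitudes. The *score* of an extension $(I,x)$ of $(\Lambda,z)$ is
$$L(x)-\rho^-\|x-z\|_2^2-\frac{(s-k)\,c(I,x)^2}{4(\rho^+-\rho^-)}. \tag{3}$$

```
 1: for t = 1, 2, ... do
 2:    Explore(Λ,z) for every guess with Λ ⊆ supp(x^{t-1})
 3:    x^t = a point of least loss among x^{t-1} and all guesses formed
 4: end for

    Explore(Λ,z):
 5: C = all extensions of (Λ,z) by min{j, k-|Λ|} indices
 6: while the guesses in C have fewer than k indices do
 7:    (I°,x°) = a member of C with least score
 8:    Explore every extension of (Λ,z) by one index of (I°\Λ) ∪ Γ(I°,x°)
 9:    C = all extensions of members (I,x) of C by one index of Γ(I,x)
10: end while
```
**Algorithm 1:** Partial enumeration with scores

Step 9 is a gradient identification step, as in CoSaMP. The new ingredient is steps 7–8. If the gradient at a correct guess reveals nothing, that guess has a low score, and a guess unrelated to $x^\star$ cannot score as low.

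The assumptions take the following form, which is that of [3].

**Definition 1 (RSC).** $L$ is restricted strongly convex of order $(k,s)$ with parameter $\rho^->0$ if
$$L(x')-L(x)-\langle\nabla L(x),x'-x\rangle\ge\rho^-\|x'-x\|_2^2 \tag{4}$$
whenever $\|x\|_0\le k$ and $\|x'\|_0\le s$.

**Definition 2 (RSS).** $L$ is restricted strongly smooth of order $(k,s)$ with parameter $\rho^+$ if, for the same pairs,
$$L(x')-L(x)-\langle\nabla L(x),x'-x\rangle\le\rho^+\|x'-x\|_2^2. \tag{5}$$

**Theorem 1.** *Let $L$ satisfy RSC and RSS of order $(k,s)$, with $k<s\le p$ and $\kappa\ge2$. Let $x^\star$ be $k$-sparse with $\|x^0-x^\star\|_2\le R_0$, and put $\lambda=\|\nabla L(x^\star)\|_\infty$. Then*
$$\|x^t-x^\star\|_2\le\max\Big\{2^{-t}R_0,\ 150\,\kappa^{5/2}\lambda\sqrt s/\rho^-\Big\}.$$
*Each iteration evaluates $L$ and $\nabla L$ at no more than $(\kappa s)^{O(k)}p^{\,j}$ points, all $k$-sparse, and uses $O(p)$ further operations per point.*

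For the lower bounds, a *query* asks either for $L(x)$ and $\nabla L(x)$ at any $x\in\mathbb R^p$, or for a minimizer of $L$ on a chosen support of size at most $s$. These include both operations used in [1].

A *solver* for a class of continuously differentiable losses is a possibly randomized algorithm with the following property. Whenever $L$ is in the class and has a $k$-sparse $x^\star$ with $\nabla L(x^\star)=0$ and $\|x^\star\|_2=\sqrt k$, it returns $\hat x$ with $\|\hat x-x^\star\|_2\le\sqrt k/2$ with probability at least $1/2$. Its cost is its worst-case number of queries.

**Theorem 2.** *Let $k<s$, $p\ge8s$ and $\theta\ge10k/\kappa$. Every solver for the losses with RSC and RSS of order $(k,s)$ costs at least*
$$2^{-k-2}\,(p/s)^{\lfloor\theta-10k/\kappa\rfloor+1}.$$
*This remains true if (4) and (5) are also promised whenever $|\operatorname{supp}(x)\cup\operatorname{supp}(x')|\le s$.*

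One iteration of Algorithm 1, with $x^0=0$ and $R_0=\sqrt k$, is a solver. The two theorems therefore give the following.

**Corollary 1.** *Fix $k<s$ and $\kappa\ge2$. Let $Q(p)$ be the least cost of a solver under RSC and RSS of order $(k,s)$, and let $p\to\infty$.*

*(a) If $\theta\ge10k/\kappa$, then $Q(p)=\Omega(p^{\theta-10k/\kappa})$ and $Q(p)=O(p^{\lceil\theta\rceil})$. If in addition $[\theta-10k/\kappa,\theta]$ contains no integer, then $Q(p)=\Theta(p^{\lceil\theta\rceil})$.*

*(b) $Q(p)=O(p^{k-1})$ if $\kappa\le4k(s-k)$, and $Q(p)=\Theta(p^k)$ if $\kappa\ge4k(s-k)+20k$.*

The definitions in [1] do not specify the base point $x$. Under their strongest reading, the exponent still tends to $k$ as $\kappa$ grows.

**Theorem 3.** *Let $k<s$, $p\ge8s$ and $\ell:=\lceil40(k^2s/\kappa)^{1/3}\rceil\le k$. Consider the losses that satisfy (4) and (5) for all $x,x'\in\mathbb R^p$ with $\|x'-x\|_0\le s$. Every solver for them costs at least $2^{-k-2}\big(p/(Cs\kappa^2)\big)^{k-\ell+1}$, where $C$ is an absolute constant.*

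**Remark.**

1) With a single pair of constants, the contraction factor in [1] is $\sqrt{2\kappa(\kappa-1)}$, so that result needs $\kappa<1.37$. For its value $s=3k$, formula (2) reads $\theta=k(1-\sqrt{8/\kappa})$. Theorem 1 applies in particular to least squares with $\delta_{4k}\le\delta$, for any $\delta\in[1/3,1)$ and $\kappa=(1+\delta)/(1-\delta)$.

2) Later work mainly identifies when polynomial time is possible. Hard thresholding works at sparsity $O(\kappa^2k)$ [3], and a regularized version works at $O(\kappa k)$ for convex losses [4]. For least squares, $\ell_1$ minimization works under $\delta_{ak}<\sqrt{1-1/a}$ when $a\ge4/3$ [5]. Enumerating $j$ indices and passing the rest to these methods requires $k-j=O(s/\kappa)$. For fixed $s/k$, Theorem 1 raises this saving from order $k/\kappa$ to order $k/\sqrt\kappa$.

3) On the negative side, [6] excludes a polynomial improvement of the linear dependence on $\kappa$ in polynomial time, under a small-set expansion hypothesis. Without any bound on $\kappa$, [7] gives conditional $p^{k-\varepsilon}$ hardness for sparse regression. We know of no earlier result that determines the exponent in terms of $\kappa$. Our lower bounds concern black-box losses, and do not imply hardness of least squares.

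4) Suppose only that (4) and (5) hold when the union of the supports has size at most $s$, as in [8], with $s>2k$. Then Theorem 1 applies at order $(k,s-k)$ and Theorem 2 applies as stated. The square-root law persists, and its constant is sharp as $s/k\to\infty$. Theorem 1 applies in the same way to the class of Theorem 3. There we do not close the gap between $\kappa^{-1/2}$ and $\kappa^{-1/3}$.

5) Matching partial enumeration against a hidden-set lower bound follows Nemhauser and Wolsey's treatment of submodular maximization [9]. The loss for Theorem 2 adapts the smoothed convex hulls used in smooth convex interpolation; see [10].

The proofs rest on four lemmas, which are established after the theorems. Rescale the loss so that $\rho^-=1/2$ and $\rho^+=\kappa/2$, and write $D=\kappa-1$.

For the upper bound, fix a set $S\supseteq\operatorname{supp}(x^\star)$ of size $k$, and consider an iteration in which
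$$\|x^{t-1}-x^\star\|_2\le R,\qquad\lambda\sqrt s\le\eta R. \tag{6}$$
Fix a rounding of $x^\star$ to nearest multiples of $\eta R/\sqrt k$. Call $(I,x)$ *correct* if $S\cap\operatorname{supp}(x^{t-1})\subseteq I\subseteq S$ and $x$ is this rounding restricted to $I$. A correct pair is a guess, because $\|x^\star_I-x^{t-1}\|_2\le R$ and $\|x-x_I^\star\|_2\le\eta R$. Every guess lies within $3R$ of $x^\star$.

**Lemma 1.** *Assume (6). Let $(\Lambda,z)$ be correct, and let $(I,x)$ be a correct extension with $|I|<k$. Suppose $I\setminus\Lambda$ contains $j$ indices at which $|x^\star_i|$ is at least as large as anywhere on $S\setminus I$. Let $(I^\circ,x^\circ)$ be an extension of $(\Lambda,z)$ whose score is no larger than that of $(I,x)$. If none of $\Gamma(I,x)$, $I^\circ\setminus\Lambda$ and $\Gamma(I^\circ,x^\circ)$ meets $S$, then*
$$\|z-x^\star\|_2^2\le30\kappa\eta R^2.$$

For the lower bounds, consider continuously differentiable losses $L_S$, indexed by the $k$-subsets $S$ of $\{1,\dots,p\}$, with $\nabla L_S(\mathbf 1_S)=0$. Call the family *$(N,\ell)$-hidden* if there is a loss $L_0$ with the following property. Each query determines a set $B$ of at most $N$ indices such that $L_S$ and $L_0$ give the same answer whenever $|B\cap S|\le k-\ell$.

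**Lemma 2.** *If $p\ge8k$, a solver for an $(N,\ell)$-hidden family costs at least $2^{-k-2}(p/N)^{k-\ell+1}$.*

**Lemma 3.** *Let $\ell$ be an integer with $2\sqrt{k(s-k)/\kappa}+10k/\kappa\le\ell\le k$. There is an $(s,\ell)$-hidden family that satisfies (4) and (5) for both kinds of pairs in Theorem 2.*

**Lemma 4.** *Let $\ell$ be an integer with $40(k^2s/\kappa)^{1/3}\le\ell\le k$. There is a $(Cs\kappa^2,\ell)$-hidden family in the class of Theorem 3.*

*Proof of Theorems 2 and 3.* Combine Lemma 2 with Lemma 3, taking $\ell=k-\lfloor\theta-10k/\kappa\rfloor$, and with Lemma 4, respectively. ∎

*Proof of Theorem 1.* Assume (6). Step 2 explores a correct guess. Among all correct guesses that are explored, take $(\Lambda,z)$ with $|\Lambda|$ largest. By maximality, none of the index sets in step 8 of this call meets $S$.

The list in step 5 contains the correct extension by the largest remaining entries of $x^\star$. Step 9 extends it correctly as long as its set $\Gamma$ meets $S$. Hence either the full rounding of $x^\star$ is formed, or Lemma 1 applies in some round. In both cases some guess $\bar x$ satisfies $\|\bar x-x^\star\|_2^2\le30\kappa\eta R^2\le R^2$.

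We have $L(x^t)\le L(\bar x)$ and $\|x^t-x^\star\|_2\le3R$. So RSC and RSS at $x^\star$ give
$$\tfrac12\|x^t-x^\star\|_2^2\le15\kappa^2\eta R^2+4R\lambda\sqrt{2k}\le17\kappa^2\eta R^2<R^2/8.$$
Thus the error bound halves until the first $t_0$ with $2^{-t_0}R_0<R_*:=\lambda\sqrt s/\eta$. The loss never increases, so the error $e$ of any later iterate satisfies
$$\tfrac12e^2-\sqrt2\,\eta R_*e\le L(x^{t_0})-L(x^\star)\le(\sqrt2\,\eta+\kappa/2)R_*^2.$$
This gives $e\le2\sqrt\kappa R_*=300\kappa^{5/2}\lambda\sqrt s$, as required.

Each coordinate of a guess takes at most $V=4\sqrt k/\eta+1$ values. Step 2 makes at most $(V+1)^k$ calls. Each call makes at most $ksV$ recursive calls, and the depth is at most $k$. Each call forms at most $k+1$ lists, each of size at most $p^j(sV)^k$. The total is $(\kappa s)^{O(k)}p^j$. ∎

*Proof of Lemma 1.* Put $d=s-k$, $r=\|z-x^\star\|_2$, $L^\star=L(x^\star)$ and $G(w)=L(w)-\frac12\|w-z\|_2^2$. Then $G$ satisfies (4) and (5) with constants $0$ and $D/2$.

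Write $c=c(I,x)$. Let $\sigma$ be the sign vector of $\nabla L(x)$ on $\Gamma(I,x)$, and zero elsewhere. Define $c^\circ,\sigma^\circ$ in the same way. Outside $I$ we have $\nabla G(x)=\nabla L(x)$, and the score of $(I,x)$ is $G(x)-dc^2/(2D)$.

We first bound $c$. RSS at $x^\star$ gives $L(x)\le L^\star+(3\sqrt2+9\kappa/2)R^2$. RSS at $x$, followed by RSC at $x^\star$, gives
$$L(x)-\frac{dc^2}{2\kappa}\ge L(x-c\sigma/\kappa)\ge L^\star-\lambda^2s\ge L^\star-R^2.$$
Since $\kappa\ge2$, we get $\sqrt d\,c\le4\kappa R$, and hence $\|c\sigma/D\|_1\le8\sqrt sR$. The same holds for $c^\circ\sigma^\circ$.

*The unrelated guess has a high score.* The point $w^\circ=x^\circ-c^\circ\sigma^\circ/D$ is $s$-sparse. By RSS at $x^\circ$, the score of $(I^\circ,x^\circ)$ is at least $G(w^\circ)$. The vector $w^\circ-z$ vanishes on $S$, so $\|w^\circ-x^\star\|_2^2=\|w^\circ-z\|_2^2+r^2$. RSC at $x^\star$ now yields
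$$\operatorname{score}(I^\circ,x^\circ)\ge L^\star+\tfrac12r^2-\lambda\|w^\circ-x^\star\|_1. \tag{7}$$

*The correct guess has a low score.* Let $A=\|x^\star_{S\setminus I}\|_1$ and $w=x+x^\star_{S\setminus I}+c\sigma/D$, which is $s$-sparse. The entries of $\nabla L(x)$ on $S\setminus I$ have magnitude at most $c$. RSC at $x$ therefore gives
$$G(w)\ge G(x)-cA+dc^2/D.$$
We also have
$$\|w-x^\star\|_2^2\le\eta^2R^2+dc^2/D^2,\qquad\|w-z\|_2^2\ge r^2-2\eta Rr+dc^2/D^2.$$
Using RSS at $x^\star$, $r\le3R$ and $\kappa\eta\le1$, we obtain
$$G(w)\le L^\star-\tfrac12r^2+\frac{dc^2}{2D}+\lambda\|w-x^\star\|_1+4\eta R^2.$$
Hence
$$\operatorname{score}(I,x)\le L^\star-\tfrac12r^2+cA-\frac{dc^2}{D}+\lambda\|w-x^\star\|_1+4\eta R^2. \tag{8}$$

The two $\ell_1$ norms in (7) and (8) sum to at most $22\sqrt sR$. Comparing the scores and maximizing over $c$ gives
$$r^2\le\frac{DA^2}{4d}+30\eta R^2.$$
Let $q=|S\setminus I|$, so $1\le q\le k-j$. The $j$ large entries each have magnitude at least $A/q$. Therefore $r^2\ge(j+q)A^2/q^2\ge kA^2/(k-j)^2$. By (2), $(k-j)^2\le4kd/\kappa$. It follows that $DA^2/(4d)\le(1-1/\kappa)r^2$, which proves the lemma. ∎

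*Proof of Lemma 2.* Let the solver have cost $Q$, and choose $S$ uniformly. Fix the solver's randomness and run it on $L_0$ for at most $Q$ queries. Each resulting set $B$ meets $S$ in more than $k-\ell$ indices with probability at most $2^k(N/p)^{k-\ell+1}$. If none does, the run on $L_S$ is identical and returns the same fixed $\hat x$.

Let $B'$ index the $k$ entries of $\hat x$ of largest magnitude. Pairing $S\setminus B'$ with $B'\setminus S$ shows that $\|\hat x-\mathbf 1_S\|_2^2\ge|S\setminus B'|/2$. Success thus requires $|S\cap B'|\ge k/2$. By Markov's inequality this has probability at most $2k/p\le1/4$. We conclude that $1/2\le1/4+Q\,2^k(N/p)^{k-\ell+1}$. ∎

The last two proofs use, for parameters $c,\tau>0$, the convex function
$$\psi(u)=\begin{cases}0,&u\ge0,\\ cu^2/(2\tau),&-\tau\le u\le0,\\ -c(u+\tau/2),&u\le-\tau.\end{cases}$$
Its derivative lies in $[-c,0]$ and is $(c/\tau)$-Lipschitz.

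*Proof of Lemma 3.* Set
$$m=s-k+2\ell,\quad c=\frac{2k\kappa}{\ell\kappa+k},\quad\tau=\frac cD,\quad\Delta=\frac{\kappa-c}D,\quad b=\frac{c\tau}2.$$
Since $10k/\kappa\le\ell\le k$, we have $1\le c\le\kappa/2$, and so $\Delta\ge\tau$. The hypothesis gives $(\ell\kappa-5k)^2>4\kappa k(s-k)+24k^2$, that is, $(\ell\kappa-k)^2>4\kappa km$. As $(\ell c-k)(\kappa-c)/c^2=(\ell\kappa-k)^2/(4\kappa k)$, this says
$$(\ell c-k)\Delta>mc\tau. \tag{9}$$

For $v\in[0,1]$, define
$$\Phi(x,v)=\sum_{i\in S}\psi(x_i-\tau-v\Delta)+\sum_{i\in N}\psi(x_i-\tau+v\tau)+(m-|N|)\,b(1-v)^2-k\Delta v. \tag{10}$$
Here $N$ is any set disjoint from $S$ that contains $\operatorname{supp}(x)\setminus S$. The choice of $N$ is immaterial, because $\psi(-\tau+v\tau)=b(1-v)^2$. Note that
$$\Phi\text{ is jointly convex on }\mathbb R^{S\cup N}\times[0,1]\text{ whenever }|N|\le m. \tag{11}$$
Put $G(x)=\min_v\Phi(x,v)$ and $G_0(x)=\Phi(x,0)$. The function $G_0$ is separable, convex and independent of $S$.

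*The minimizing $v$.* With $y=\nabla_x\Phi(x,v)\in[-c,0]^p$, differentiating (10) gives
$$\partial_v\Phi(x,v)\ge\Delta(\|y_S\|_1-k)-c\tau\max\{m,|N|\}. \tag{12}$$
Let $q(x)$ count the zeros of $x$ in $S$. At each of them $y_i=-c$. An $s$-sparse $x$ has at most $s-k+q(x)$ nonzeros outside $S$. Call it *far* if $q(x)\ge\ell$, and *near* otherwise.

At a far point we can take $|N|\le m+q(x)-\ell$. Then (9), (12) and $\Delta\ge\tau$ give $\partial_v\Phi>0$ on $[0,1]$. So $v=0$ is the unique minimizer, at that point and in a neighborhood of it.

At a near point we can take $|N|<m$, so $\Phi(x,\cdot)$ is strictly convex. Thus the minimizer $v(x)$ is unique, and hence continuous, on the set $\Sigma_s$ of $s$-sparse vectors. Write $y(x)=\nabla_x\Phi(x,v(x))$.

At $(\mathbf 1_S,1)$, the argument of $\psi$ is $-1/D$ on $S$ and $0$ elsewhere. There $\nabla_x\Phi=-\mathbf 1_S$ and $\partial_v\Phi=0$. Hence
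$$y(\mathbf 1_S)=-\mathbf 1_S. \tag{13}$$

*Curvature.* We claim that, for both kinds of pairs,
$$0\le G(x')-G(x)-\langle y(x),x'-x\rangle\le\tfrac D2\|x'-x\|_2^2. \tag{14}$$
The upper bound follows from $G(x')\le\Phi(x',v(x))$ and $c/\tau=D$.

For the lower bound, first suppose that the union $T$ of the supports has size at most $s$. If $|T\cap S|\le k-\ell$, both points are far and we use convexity of $G_0$. Otherwise $|T\setminus S|\le m$, and we use (11) with the optimality of $v(x)$.

Now let $x$ be $k$-sparse and $x'$ be $s$-sparse. Write $q=q(x)$, $q'=q(x')$ and $N=(\operatorname{supp}(x)\cup\operatorname{supp}(x'))\setminus S$. Then $|N|\le s-k+q+q'$. There are four cases.

(i) Both points are near. Then $|N|\le m$ and (11) applies.

(ii) $x$ is far and $x'$ is near. The restriction $\tilde x$ of $x$ to $S\cup\operatorname{supp}(x')$ is far. By (11), and then by separability and convexity of $G_0$,
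$$G(x')\ge G_0(\tilde x)+\langle\nabla G_0(\tilde x),x'-\tilde x\rangle\ge G_0(x)+\langle\nabla G_0(x),x'-x\rangle.$$

(iii) $x'$ is far and $v(x)=0$. Convexity of $G_0$ applies.

(iv) $x'$ is far and $v=v(x)>0$. Then $x$ is near and $\partial_v\Phi(x,v)\le0$. With $y=y(x)$, (9) and (12), applied to the support of $x$, give $\|y_S\|_1\le\ell c$.

The numbers $a_i=1-(1-|y_i|/c)^2$ satisfy $0\le a_i\le2|y_i|/c$. At the $q$ zeros of $x$ in $S$ they equal $2|y_i|/c-1$. Hence $\sum_{i\in S}a_i\le2\ell-q$.

Expand (10) to first order from $(x,v)$ to $(x',0)$. The linear term in $v$ is $-v\,\partial_v\Phi(x,v)\ge0$, and every $\psi$ term has a nonnegative remainder. At a zero of $x'$ in $S$, the derivative $\psi'$ changes from $y_i$ to $-c$. Because $\psi$ is convex with $D$-Lipschitz derivative, that remainder is at least $(c-|y_i|)^2/(2D)\ge bv^2(1-a_i)$. The middle expression in (14) is therefore at least
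$$bv^2\,(q'-2\ell+q+m-|N|)\ge0.$$

*Extension to $\mathbb R^p$.* We use Whitney's theorem [11]. It states that a continuous function $f$ and a continuous vector field $y$ on a closed set extend to a $C^1$ function and its gradient, provided $f(x')-f(x)-\langle y(x),x'-x\rangle=o(\|x'-x\|_2)$ uniformly on compact subsets.

The pair $(G,y)$ has this property on $\Sigma_s$. Indeed, $v(\cdot)$ is continuous, and $G(x')-G(x)$ lies between the increments of $\Phi(\cdot,v(x'))$ and $\Phi(\cdot,v(x))$. Let $\widetilde G$ be an extension.

Let $B(x)$ be the set of indices at which $|x_i|$ strictly exceeds the $(s+1)$st largest magnitude in $x$, taken to be zero if $p=s$. Then $|B(x)|\le s$, and $O=\{x:|B(x)\cap S|>k-\ell\}$ is open. The closure $K$ of $\{x\in\Sigma_s:v(x)>0\}$ contains no far point, so $K\subseteq O$. Take a smooth $\chi$ that equals one near $K$ and has support in $O$. Define
$$L_0=\tfrac12\|\cdot\|_2^2+G_0,\qquad L_S=L_0+\chi\,(\widetilde G-G_0).$$
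On $\Sigma_s$, the loss $L_S$ has value $\frac12\|x\|_2^2+G(x)$ and gradient $x+y(x)$. So (14) gives (4) and (5), and (13) gives $\nabla L_S(\mathbf 1_S)=0$.

To a point query assign the set $B(x)$. To a minimization query assign its support $T$. If $|T\cap S|\le k-\ell$, the two losses coincide on $\mathbb R^T$ and have a unique minimizer there. The family is therefore $(s,\ell)$-hidden. ∎

*Proof of Lemma 4.* In (10), each nonzero coordinate outside $S$ can use up some convexity in $v$, so that construction fails at dense points. We instead couple these coordinates to $v$ through a bounded function.

Set $c=12k/\ell$, $\tau=k/(6sc^2)$ and $\Delta=1-\tau+2\tau/c\in(1/2,1)$. Define
$$\phi(u)=u+\frac{(\tau-u)_+^2}{2\tau},\qquad g(u)=1+\tfrac12\sin2u,\qquad\beta(x)=\sum_{i\notin S}\big(\psi(-\tau)-\psi(x_i-\tau)\big),$$
$$\Phi(x,v)=\sum_i\phi(x_i)+\sum_{i\notin S}\psi(x_i-\tau)+\sum_{i\in S}\psi(x_i-\tau-v\Delta)-2k(1+\Delta)v+kv^2g(\beta(x)/k).$$
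The function $\Phi$ is strictly convex in $v$, so $G=\min_{v\in[0,1]}\Phi(\cdot,v)$ is $C^1$. The function $G_0=\Phi(\cdot,0)$ is convex and independent of $S$. At $(\mathbf 1_S,1)$ we have $\phi'(1)=1$, $\phi'(0)=0$ and $\psi'(1-\tau-\Delta)=-2$. It follows that $\partial_v\Phi=0$ there and $\nabla G(\mathbf 1_S)=-\mathbf 1_S$.

Consider a line with direction $(h,\nu)$, where $h$ is $s$-sparse. Along it $\Phi$ is $C^1$ and piecewise $C^2$. Put $H=\sum_{i:x_i<\tau}h_i^2$. The derivative $\dot\beta$ of $\beta$ along the line satisfies $\dot\beta^2\le sc^2H$.

Outside $S$, the terms containing $\psi''$ have coefficient $1-v^2g'\ge0$. Using $g\ge1/2$, $|g'|\le1$ and $|g''|\le2$, the second derivative of $\Phi$ is at least
$$\frac H\tau+k\nu^2-4|\nu\dot\beta|-\frac{2\dot\beta^2}k\ \ge\ \frac H\tau-\frac{6\dot\beta^2}k\ \ge\ 0.$$
For $\nu=0$ and $\|h\|_2=1$, it is at most $(1+2c)/\tau+2sc^2/k\le18sc^3/k$. Hence, along any line with an $s$-sparse unit direction, $G$ and $G_0$ have Lipschitz derivatives, and their second derivatives lie in $[0,18sc^3/k]$ almost everywhere.

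The difference $E=G-G_0$ satisfies $|E|\le4k$ and $\|\nabla E\|_\infty\le c$. Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to one for $\|x\|_2\le M$ and to zero for $\|x\|_2\ge2M$. Define
$$L_0=\tfrac12\|\cdot\|_2^2+G_0,\qquad L_S=L_0+\chi E.$$
Along the same lines, the derivatives of $\chi$ contribute $O(c\sqrt s/M+k/M^2)$ to the second derivative of $L_S$. This is at most $1/2$ in magnitude when $M$ is a large absolute multiple of $c\sqrt s$.

For such $M$ we have $\nabla L_S(\mathbf 1_S)=0$, and the second derivative of $L_S$ lies in $[1/2,\ 18sc^3/k+3/2]$. The ratio of these endpoints is at most $37sc^3/k\le40^3k^2s/\ell^3\le\kappa$. Multiplying all losses by two therefore puts the family in the required class.

Finally, suppose that at least $\ell$ indices of $S$ have $x_i\le\tau/2$. Then
$$\partial_v\Phi\ge\ell c\Delta/2-2k(1+\Delta)=2k(2\Delta-1)>0,$$
so $E$ vanishes near $x$. To a point query with $\|x\|_2\le2M$, assign $B=\{i:x_i>\tau/2\}$. Its size is at most $16M^2/\tau^2=O(s\kappa^2)$. To any other point query assign the empty set, and to a minimization query assign its support. The family is $(Cs\kappa^2,\ell)$-hidden. ∎
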